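\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,theorem,cite}
{\theorembodyfont{\itshape}\newtheorem{theorem}{Theorem}}
{\theorembodyfont{\itshape}\newtheorem{lemma}{Lemma}}
{\theorembodyfont{\itshape}\newtheorem{corollary}{Corollary}}
{\theorembodyfont{\upshape}\newtheorem{definition}{Definition}}
{\theorembodyfont{\upshape}\newtheorem{remark}{Remark}}
{\theorembodyfont{\upshape}\newtheorem{example}{Example}}
{\theorembodyfont{\upshape}\newtheorem{assumption}{Assumption}}
\newcommand{\1}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ER}{\hspace*{\fill}$\square$}

\begin{document}
\title{Approximate Kron Reduction with Positive Elements: Almost Polynomial Size for Bounded Line Heterogeneity}
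\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kron reduction replaces a power network by a smaller one with the same terminal behavior. It yields physical lines when all lines share one inductance-to-resistance ratio. Output impedances and loads destroy this property, and negative elements can then appear. We ask how many nodes are enough if all elements must stay positive. We show that every $RL$ network with $k\geq3$ terminals, whose ratios lie in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$, can be replaced by a network of the same class with at most $k^{C\ln\ln k}$ nodes. The two networks draw the same complex power, up to a relative error $\eps$, for all terminal voltages and at all frequencies. The constant $C$ depends only on $\eps$ and $\tau_2/\tau_1$. The reduced network is computed from terminal data alone by semidefinite programs, which therefore also solve an approximate version of the transformerless synthesis problem. For homogeneous grids with heterogeneous loads and output impedances, the size is polynomial in $k$ at fixed accuracy. The general bound extends to lossy networks with capacitors on any compact band of positive frequencies.
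\end{abstract}

\section{Introduction}\label{s:intro}
\IEEEPARstart{A}{power} network usually has many more buses than sources. For analysis and control it is therefore replaced by an equivalent network seen from a few terminals. The standard tool is Kron reduction \cite{Kron,DB}. It turns a resistive network into a resistive network on the terminals alone \cite{Schaft}. The same holds, at all frequencies, for \emph{homogeneous} $RL$ networks, in which all lines have the same inductance-to-resistance ratio \cite{CT}.

Homogeneity is lost as soon as output impedances or loads are attached. Monshizadeh, Monshizadeh, De Persis, and van der Schaft \cite{Source} met this obstacle when asking how inductive such a network is. The lines of its Kron reduction can have negative resistance or inductance, so the answer cannot be read from them, and the authors introduced a network inductivity ratio instead. Other approaches also give up part of what Kron reduction offers. The reduction in \cite{Floriduz} is exact only in steady state. The time-domain reduction in \cite{Singh} is exact, but its order grows with the number of cycles of the original graph. Projection methods such as \cite{PRIMA} give small passive models, which need not be networks of positive elements. Local node elimination \cite{TICER} gives realizable $RC$ circuits, without a size bound in terms of the terminals. The underlying difficulty is that synthesis without transformers, which is classical for two terminals \cite{BD}, has no comparable theory for many terminals; see \cite{VW}.

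In this paper, we show that a small positive-element equivalent exists once an error $\eps$ is tolerated and some internal nodes are allowed. If the ratios of the lines lie in $[\tau_1,\tau_2]\subset(0,\infty)$, then $k^{C\ln\ln k}$ nodes suffice for $k$ terminals, where $C$ depends only on $\eps$ and $\tau_2/\tau_1$ (Theorem~\ref{t:main}). The size, the topology, and the line lengths of the original network are arbitrary. We are not aware of an earlier published bound in terms of these three quantities alone. The construction does not use the original network. Given a target admittance that meets the necessary passivity conditions, it either returns an $\eps$-accurate network or proves that no network of the class, of any size, is $\eps^c$-accurate, with $c$ depending only on $\tau_2/\tau_1$ (Theorem~\ref{t:synthesis}).

The key observation is that, at positive real values of the Laplace variable, \emph{every} network has a Laplacian as its terminal matrix. A single Johnson--Lindenstrauss projection \cite{JL} therefore preserves the relevant energies of the original network and of the unknown reduced one together. This leaves a transport problem in dimension $O(\ln k)$. We solve it with a multiscale form of the smoothing argument behind Bourgain's almost extension theorem \cite{Bourgain,Begun}; see also \cite{GK}. Averaging one-sided approximations, and relating them to Lipschitz extension, are ideas from cut and flow sparsification \cite{Moitra,MM}. Our averaging step is the matrix multiplicative weights method \cite{AK}. Random projections were used for resistive networks in \cite{SS}.

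Section~\ref{s:def} defines equivalence of networks. Section~\ref{s:calc} constructs the reduced network and treats two special cases. Section~\ref{s:phasor} relates the result to phasor Kron reduction and to the network inductivity ratio, and Section~\ref{s:concl} concludes.

\section{Equivalence Definition}\label{s:def}
A network is a finite connected graph, possibly with parallel edges, with terminals $\mathcal T=\{1,\dots,k\}$, where $k\geq3$. The ground, if present, is a terminal. No current is injected at the other nodes, which we call internal. Edge $e$ is a line with impedance $r_e+s\ell_e$, where $r_e,\ell_e>0$. Output impedances and constant impedance loads count as lines. There are no transformers or mutual inductances. The terminal admittance $Y(s)$ is the Schur complement of the nodal admittance matrix onto $\mathcal T$.

\begin{assumption}\label{a:ratio}
Every line satisfies $\tau_1\leq\ell_e/r_e\leq\tau_2$, where $0<\tau_1<\tau_2<\infty$ are given.
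\end{assumption}

Such a line is a series connection of at most two lines, with ratios $\tau_1$ and $\tau_2$. Put $\tau_0=\sqrt{\tau_1\tau_2}$ and
\begin{equation}\label{e:w}
\sigma=\frac{\sqrt{\tau_2}-\sqrt{\tau_1}}{\sqrt{\tau_2}+\sqrt{\tau_1}},\qquad
w=\sigma\,\frac{1-s\tau_0}{1+s\tau_0}.
\end{equation}
The closed right half-plane, with $s=\infty$, corresponds to the disc $|w|\leq\sigma<1$. Moreover,
\[
1+w=(1+\sigma)\frac{1+s\tau_1}{1+s\tau_0},\quad
1-w=(1-\sigma)\frac{1+s\tau_2}{1+s\tau_0}.
\]
After multiplication by $1+s\tau_0$, the admittances of the two extreme kinds of line are thus positive multiples of $1/(1\pm w)$. It costs nothing to work in the following more general setting.

\begin{definition}\label{d:type}
A \emph{type} is an analytic function $y$ on $|w|<1$ that has positive real part, is real on $(-1,1)$, and satisfies $y(0)=1$. Fix a finite list of types $y_\nu$. In a network over this list, edge $e$ has admittance $g_ey_{\nu(e)}(w)$ with a \emph{coefficient} $g_e>0$. The terminal admittance $W(w)$ is the \emph{response} of the network. \ER
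\end{definition}

For $RL$ networks the types are $1/(1\pm w)$, and $W(w)=(1+s\tau_0)Y(s)$. In general, the internal block of the nodal matrix has a positive definite Hermitian part, so $W$ is analytic on $|w|<1$. Write $\nabla_eV$ for the difference of $V$ across $e$. If the terminal voltages $u\in\C^k$ produce the node voltages $V$, then
\[
u^*W(w)u=\sum_eg_ey_{\nu(e)}(w)|\nabla_eV|^2 .
\]
Every response is therefore \emph{admissible}. By this we mean that $W$ is analytic on $|w|<1$, symmetric, and real on $(-1,1)$, that $W\1=0$, and that $\re u^*Wu>0$ whenever $u$ is not a multiple of the all-ones vector $\1$.

\begin{definition}\label{d:equiv}
Fix $\sigma\in(0,1)$. A network with response $W'$ is \emph{$\eps$-equivalent} to an admissible $W$, or to a network with response $W$, if
\[
|u^*(W'(w)-W(w))u|\leq\eps\,|u^*W(w)u|
\]
for all $u\in\C^k$ and all $|w|\leq\sigma$. \ER
\end{definition}

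We use three standard facts. First, for real $w$ the response $W(w)$ is the Laplacian of a graph on $\mathcal T$ with nonnegative weights \cite{Schaft,DB}, and for $u\in\R^k$,
\begin{equation}\label{e:dirichlet}
u^\top W(w)u=\min_{V|_{\mathcal T}=u}\sum_eg_ey_{\nu(e)}(w)(\nabla_eV)^2 .
\end{equation}
Second, responses add when networks are joined at their terminals, and they scale with the coefficients. Third, if $f$ is analytic with positive real part on $|w|<1$ and $f(0)>0$, then
\begin{equation}\label{e:harnack}
\frac{1-|w|}{1+|w|}f(0)\leq\re f(w)\leq|f(w)|\leq\frac{1+|w|}{1-|w|}f(0).
\end{equation}

\section{Calculating the Reduced Network}\label{s:calc}
We first choose the nodes of the reduced network. We then choose its coefficients to match finitely many real values of $w$, and finally pass to the whole disc $|w|\leq\sigma$.

\subsection{Placing the Internal Nodes}
The nodes will be points of $\R^d$. Let $|\cdot|$ be the Euclidean norm and $B(p,\rho)$ the Euclidean ball. Given another norm $\|\cdot\|$ and probability measures $\mu,\mu'$ on a finite set $X\subset\R^d$, the transport distance is
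\[
\dd(\mu,\mu')=\min_\Gamma\sum_{x,x'\in X}\Gamma_{xx'}\|x-x'\|,
\]
where $\Gamma\geq0$ has marginals $\mu$ and $\mu'$. The next lemma rounds all of $\R^d$ at random to a finite set. It keeps $k$ given points fixed and almost does not stretch distances, however small they are.

\begin{lemma}\label{l:nodes}
Let $A\subset\R^d$ consist of $k$ points, and let $0<\gamma\leq0.1$. There are an explicit set $X\supset A$ with
\begin{equation}\label{e:X}
|X|\leq k^3(100d/\gamma)^{2d+2}
\end{equation}
and probability measures $\mu_p$ on $X$, for $p\in\R^d$, with the following properties. For $a\in A$, the measure $\mu_a$ is the point mass at $a$. For every norm with $|x|\leq\|x\|\leq2|x|$,
\begin{equation}\label{e:lip}
\dd(\mu_p,\mu_q)\leq(1+\gamma)\|p-q\|,\qquad p,q\in\R^d.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\eta=\gamma/(24d)$ and $h=\eta^2$. Let $a(p)$ be a point of $A$ nearest to $p$, and let $\Delta(p)=|p-a(p)|$. Ties are always broken in a fixed order.

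\emph{The set $X$.} Only scales comparable to a distance within $A$ will be resolved. Let $\mathcal I$ be the union of the intervals $[\ln(|a-a'|/3),\ln(|a-a'|/h)]$ over distinct $a,a'\in A$, and define
\[
\chi(t)=\max\{0,\,1-\tfrac\gamma4\dist(\ln t,\mathcal I)\},\qquad t>0.
\]
If $\chi(t)<1$, then no distance within $A$ lies in $[ht,3t]$. Call $R\in2^{\mathbb Z}$ active if $\chi$ does not vanish identically on $(R/2,R]$. Each pair of points of $A$ accounts for at most $2+(\ln(3/h)+8/\gamma)/\ln2\leq1/h$ active values. Let $X$ consist of $A$ and the sets
\begin{equation}\label{e:lattice}
\big(a+hRd^{-1/2}\,\mathbb Z^d\big)\cap B(a,2R)
\end{equation}
with $a\in A$ and $R$ active. The lattice cubes centered at the points of \eqref{e:lattice} lie in $B(a,3R)$, and the unit ball has volume at most $(5/\sqrt d)^d$. Hence \eqref{e:lattice} has at most $(15/h)^d$ points. This gives $|X|\leq k^3h^{-1}(15/h)^d$, and \eqref{e:X} follows.

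\emph{Rounding.} For $p\notin A$, write $\chi_p=\chi(\Delta(p))$ and
\[
\Phi(p)=a(p)+\chi_p\,(p-a(p)).
\]
Let $\pi(p)$ be a point of $X$ nearest to $\Phi(p)$. If $\chi_p=0$, then $\pi(p)=\Phi(p)$. Otherwise $R/2<\Delta(p)\leq R$ for an active $R$, and $\Phi(p)$ is within $hR/2$ of \eqref{e:lattice} with $a=a(p)$. In both cases
\begin{equation}\label{e:round}
|\pi(p)-\Phi(p)|\leq h\Delta(p).
\end{equation}
Suppose that $0<\Delta(q)\leq\Delta(p)=t$ and $|p-q|\leq t$. We have
\begin{align*}
\Phi(p)-\Phi(q)={}&\chi_p(p-q)+(1-\chi_p)(a(p)-a(q))\\
&+(\chi_p-\chi_q)(q-a(q)).
\end{align*}
Since $|a(p)-a(q)|\leq3t$, the second term has Euclidean norm at most $ht$. The third has Euclidean norm at most $\frac\gamma4\Delta(q)\ln(t/\Delta(q))\leq\frac\gamma4|p-q|$. Together with \eqref{e:round}, this yields
\begin{equation}\label{e:coarse}
\|\pi(p)-\pi(q)\|\leq(1+\tfrac\gamma2)\|p-q\|+6ht.
\end{equation}

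\emph{Smoothing.} For $p\notin A$, let $\mu_p$ be the law of $\pi(z)$, where $z$ is uniform on $B(p,\eta\Delta(p))$. For $a\in A$, let $\mu_a$ be the point mass. Since $\chi$ vanishes near $0$, we have $\mu_p=\mu_a$ for all $p$ near $a$.

Fix $p\notin A$, and put $\rho=\eta\Delta(p)$. Let $0<|p-q|\leq\rho$ and $\rho'=\eta\Delta(q)$, so that $|\rho-\rho'|\leq\eta|p-q|$. The balls $B(p,\rho)$, $B(q,\rho)$, and $B(q,\rho')$ lie in $B(p,3\rho)$. For $z,z'$ in this larger ball, \eqref{e:coarse} gives
\begin{equation}\label{e:local}
\|\pi(z)-\pi(z')\|\leq(1+\tfrac\gamma2)\|z-z'\|+7\eta\rho.
\end{equation}

We first transport the uniform measure on $B(p,\rho)$ to that on $B(q,\rho)$. Leave the intersection fixed, and reflect the remainder in the hyperplane bisecting $p$ and $q$. Every displacement is a nonnegative multiple of $q-p$, and the mean displacement is $q-p$. Hence the mean norm of the displacement is exactly $\|p-q\|$. The moved mass is at most $1-(1-|p-q|/\rho)^d\leq d|p-q|/\rho$. By \eqref{e:local}, the image of this transport under $\pi$ costs at most
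\[
(1+\tfrac\gamma2)\|p-q\|+7d\eta|p-q|.
\]
Next we pass from $B(q,\rho)$ to $B(q,\rho')$. This requires moving a mass of at most $d\eta|p-q|/\rho$. By \eqref{e:local}, each unit of it costs at most $2(1+\frac\gamma2)(\rho+\rho')+7\eta\rho\leq5\rho$.

Since $12d\eta=\gamma/2$, the two steps give \eqref{e:lip} for each $p$ and all $q$ in a neighborhood of $p$. The triangle inequality along the segment from $p$ to $q$ then gives \eqref{e:lip} in general.
\end{IEEEproof}

\subsection{Matching Finitely Many Samples}
Fix $0<\gamma\leq0.1$ and points $w_1,\dots,w_m\in[0,1/3]$. By \eqref{e:harnack}, every type satisfies $1/2\leq y_\nu(w_\alpha)\leq2$. Let $W$ be admissible, and put $W_\alpha=W(w_\alpha)$. Choose $K_\alpha\in\R^{k\times(k-1)}$ with range $\1^\perp$ and $K_\alpha^\top W_\alpha K_\alpha=I$. For a vector $x=(x_1,\dots,x_m)$ made of $m$ blocks, define
\[
\|x\|_\nu^2=\sum_{\alpha=1}^my_\nu(w_\alpha)|x_\alpha|^2 .
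\]
The norm $\sqrt2\,\|\cdot\|_\nu$ satisfies the hypothesis of Lemma~\ref{l:nodes}, so \eqref{e:lip} holds for each $\|\cdot\|_\nu$.

The Johnson--Lindenstrauss lemma \cite{JL} states that any $k$ points of a Euclidean space can be mapped into $\R^{d_0}$ so that each squared distance is multiplied by a factor in $[1,1+\gamma]$. Here
\begin{equation}\label{e:d0}
d_0=\min\{k,\lceil C_0\gamma^{-2}\ln k\rceil\},
\end{equation}
and $C_0$ is an absolute constant. Such a map is found by drawing random projections and checking the distances.

Put $d=md_0$, $n=m(k-1)$, and $J=\lceil n\ln2n\rceil$. Starting from $S=0\in\R^{n\times n}$, repeat the following round $J$ times.
\begin{enumerate}
\item Let $P=e^S/\tr e^S+I/n$, with diagonal blocks $P_\alpha$ of order $k-1$. Let $\xi_{i\alpha}$ be the $i$th column of $P_\alpha^{1/2}K_\alpha^\top$. For each $\alpha$, these $k$ points are distinct.
\item For each $\alpha$, map the $\xi_{i\alpha}$ to points $a_{i\alpha}\in\R^{d_0}$ by the Johnson--Lindenstrauss lemma. Identify terminal $i$ with $a_i=(a_{i1},\dots,a_{im})\in\R^d$. Let $X$ be the set of Lemma~\ref{l:nodes} for $A=\{a_1,\dots,a_k\}$.
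\item Find $g^\nu_{xx'}\geq0$, for each type $\nu$ and each pair of distinct points $x,x'\in X$, such that
\begin{gather}
\sum g^\nu_{xx'}y_\nu(w_\alpha)(\phi_x-\phi_{x'})^2\geq\phi_{\mathcal T}^\top W_\alpha\phi_{\mathcal T},\label{e:lmi}\\
\sum g^\nu_{xx'}\|x-x'\|_\nu^2\leq2(1+\gamma)^4.\label{e:budget}
\end{gather}
The sums run over types and pairs, and \eqref{e:lmi} is required for all $\alpha$ and all $\phi\in\R^X$. If there is no solution, stop.
\item Let $W'$ be the response of the network with these coefficients, after discarding components without terminals. Put
\[
Z=\diag_\alpha\big(K_\alpha^\top W'(w_\alpha)K_\alpha-I\big),
\]
and replace $S$ by $S+Z/(10\gamma n)$.
\end{enumerate}
The output consists of the $J$ networks joined at their terminals, with all coefficients divided by $J$. Step 3 is a semidefinite feasibility problem with $m$ matrix inequalities of order $|X|$. Note that \eqref{e:lmi} forces all terminals into one component.

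\begin{theorem}\label{t:samples}
For the above procedure, the following hold.
\begin{itemize}
\item[(i)] If some network, of any size, has a response $W^\circ$ with $W_\alpha\preceq W^\circ(w_\alpha)\preceq(1+\gamma)W_\alpha$ for all $\alpha$, then Step 3 is feasible in every round.
\item[(ii)] If Step 3 is feasible in every round, then the output has at most $Jk^3(100d/\gamma)^{2d+2}$ nodes, and its response $\widehat W$ satisfies $W_\alpha\preceq\widehat W(w_\alpha)\preceq(1+30\gamma)W_\alpha$ for all $\alpha$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $Q$ be any Laplacian on $\mathcal T$ with weights $q_{ii'}\geq0$. Then $\tr(P_\alpha K_\alpha^\top QK_\alpha)=\sum_{i<i'}q_{ii'}|\xi_{i\alpha}-\xi_{i'\alpha}|^2$. As the weights are nonnegative,
\begin{align}
\tr(P_\alpha K_\alpha^\top QK_\alpha)&\leq\sum_{i<i'}q_{ii'}|a_{i\alpha}-a_{i'\alpha}|^2\nonumber\\
&\leq(1+\gamma)\tr(P_\alpha K_\alpha^\top QK_\alpha).\label{e:JL}
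\end{align}

(i) In the given network, let $F_\alpha(v)\in\R^{d_0}$ be the vector of voltages at node $v$ when $w=w_\alpha$ and terminal $i$ is held at $a_{i\alpha}$, coordinate by coordinate. Put $F=(F_1,\dots,F_m)$, so that $F(i)=a_i$. By \eqref{e:dirichlet}, by \eqref{e:JL} with $Q=W^\circ(w_\alpha)$, and since $\tr P=2$,
\begin{equation}\label{e:energy}
\sum_eg_e\|\nabla_eF\|_{\nu(e)}^2\leq2(1+\gamma)^2.
\end{equation}

Consider an edge $e=\{v,v'\}$ of type $\nu$. Let $\Gamma$ be an optimal transport from $\mu_{F(v)}$ to $\mu_{F(v')}$ for the norm $\|\cdot\|_\nu$. By Lemma~\ref{l:nodes}, its cost $D$ is at most $(1+\gamma)\|\nabla_eF\|_\nu$. Replace $e$ by edges of the same type on $X$, one for each ordered pair $x\neq x'$, with coefficients
\[
g^e_{xx'}=g_e\,D\,\Gamma_{xx'}/\|x-x'\|_\nu\geq0.
\]
Do this for all edges, and merge parallel edges of equal type. The edges replacing $e$ contribute $g_eD^2$ to the left side of \eqref{e:budget}. Thus \eqref{e:budget} follows from \eqref{e:energy}.

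For $\phi\in\R^X$, let $V(v)$ be the mean of $\phi$ under $\mu_{F(v)}$. Then $V$ agrees with $\phi$ on $\mathcal T$. The Cauchy--Schwarz inequality gives
\begin{align*}
g_e(\nabla_eV)^2&=g_e\Big(\sum_{x\neq x'}\Gamma_{xx'}(\phi_x-\phi_{x'})\Big)^2\\
&\leq\sum_{x\neq x'}g^e_{xx'}(\phi_x-\phi_{x'})^2 .
\end{align*}
Multiply by $y_{\nu(e)}(w_\alpha)$ and sum over $e$. By \eqref{e:dirichlet}, the resulting left side is at least $\phi_{\mathcal T}^\top W^\circ(w_\alpha)\phi_{\mathcal T}$. This proves \eqref{e:lmi}.

(ii) In each round, \eqref{e:lmi} and \eqref{e:dirichlet} give $Z\succeq0$. Now apply \eqref{e:JL} with $Q=W'(w_\alpha)$, and use the coordinates of $x\mapsto x_\alpha$ as trial voltages in \eqref{e:dirichlet}. Summing over $\alpha$ and using \eqref{e:budget}, we obtain $\tr P(Z+I)\leq2(1+\gamma)^4$. Hence
\begin{equation}\label{e:oracle}
Z\succeq0,\qquad\tr PZ\leq10\gamma.
\end{equation}
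Put $Z'=Z/(10\gamma n)$. By the definition of $P$, \eqref{e:oracle} implies both $\tr Z'\leq1$ and $\tr(e^SZ')\leq\tr(e^S)/n$. In particular $e^{Z'}\preceq I+2Z'$. The Golden--Thompson inequality \cite{Bhatia} yields
\[
\tr e^{S+Z'}\leq\tr(e^Se^{Z'})\leq(1+2/n)\tr e^S .
\]
After $J$ rounds, the largest eigenvalue of $S$ is thus at most $\ln n+2J/n\leq3J/n$. The average of the matrices $Z$ equals $10\gamma nS/J$, so it lies between $0$ and $30\gamma I$. This is the stated bound on $\widehat W$. The node count follows from \eqref{e:X}.
\end{IEEEproof}

\subsection{Matching All Frequencies}
A few real samples control the whole disc $|w|\leq\sigma$, uniformly over all networks.

\begin{lemma}\label{l:interp}
For each $\sigma\in(0,1)$ there is a constant $c_1$ with the following property. For $0<\eps\leq1/2$ there are $m\leq c_1\ln(1/\eps)$ explicit points $w_\alpha\in(0,\min\{\sigma,1/32\}]$ such that, if an admissible $W$ and a response $W'$ satisfy
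\begin{equation}\label{e:sandwich}
W(w_\alpha)\preceq W'(w_\alpha)\preceq(1+\eps^{c_1})W(w_\alpha)
\end{equation}
for all $\alpha$, then the network is $\eps$-equivalent to $W$.
\end{lemma}
\begin{IEEEproof}
Put $\kappa=\sigma(1-\sigma)/8$, $\varrho=(1+\sigma)/2$, and $w_\alpha=\kappa\alpha/m$. Then $\beta=(\sigma+\kappa)/(\varrho-\kappa)<1$. Suppose that \eqref{e:sandwich} holds with $\delta\leq1$ in place of $\eps^{c_1}$. It suffices to consider $u$ with $u^*W(0)u=1$. Let $f=u^*(W'-W)u$.

Applying \eqref{e:harnack} twice at $w_1$ gives $u^*W'(0)u\leq3$. By \eqref{e:harnack} again, $|f|\leq16/(1-\sigma)$ on $|w|=\varrho$, and $|f(w_\alpha)|\leq2\delta$. Let $f_m$ be the polynomial of degree less than $m$ that interpolates $f$ at the $w_\alpha$. For $|w|\leq\sigma$, Hermite's formula gives
\begin{align*}
|f(w)-f_m(w)|&=\frac1{2\pi}\bigg|\oint_{|z|=\varrho}\frac{f(z)}{z-w}\prod_\alpha\frac{w-w_\alpha}{z-w_\alpha}\,dz\bigg|\\
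&\leq32\beta^m/(1-\sigma)^2 .
\end{align*}
Since $|w-w_\alpha|<1$, Lagrange's formula gives
\[
|f_m(w)|\leq2\delta\sum_{\alpha=1}^m\frac{(m/\kappa)^{m-1}}{(\alpha-1)!\,(m-\alpha)!}\leq2\delta(6/\kappa)^m .
\]
Finally, $|u^*W(w)u|\geq(1-\sigma)/2$ by \eqref{e:harnack}. The relative error is therefore at most
\[
\frac{64\beta^m}{(1-\sigma)^3}+\frac{4\delta(6/\kappa)^m}{1-\sigma}.
\]
Take the least $m$ for which the first term is at most $\eps/2$. If $c_1$ is large enough in terms of $\sigma$, then $m\leq c_1\ln(1/\eps)$, and the second term is at most $\eps/2$ for $\delta=\eps^{c_1}$.
\end{IEEEproof}

This brings us to the synthesis result.

\begin{theorem}\label{t:synthesis}
For each $\sigma\in(0,1)$ there is a constant $c$ such that the following holds for every finite list of types, every $k\geq3$, every $0<\eps\leq1/2$, and every admissible $W$. Put
\begin{equation}\label{e:N}
N=k^{\eps^{-c}\ln\ln k}.
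\end{equation}
With suitable $\gamma$ and $w_\alpha$, the procedure reads $m\leq c\ln(1/\eps)$ values of $W$. It solves at most $\lceil mk\ln2mk\rceil$ semidefinite feasibility problems, with matrix inequalities of order at most $N$, and ends in one of two ways.
\begin{itemize}
\item[(a)] It returns a network with at most $N$ nodes that is $\eps$-equivalent to $W$.
\item[(b)] It meets an infeasible problem. Then no network over the list, of any size, is $\eps^c$-equivalent to $W$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Use the points of Lemma~\ref{l:interp} and $\gamma=\eps^{c_1}/30$. By \eqref{e:d0}, $d\leq\eps^{-O(1)}\ln k$, where the implied constants depend only on $\sigma$. The logarithm of the node count in Theorem~\ref{t:samples} is
\begin{equation}\label{e:count}
O\big(\ln k+d\ln(d/\gamma)\big)\leq\eps^{-O(1)}\ln k\,\ln\ln k .
\end{equation}
If every round is feasible, then Theorem~\ref{t:samples}(ii) and Lemma~\ref{l:interp} give (a).

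Suppose that some network is $(\gamma/3)$-equivalent to $W$. After its coefficients are divided by $1-\gamma/3$, it satisfies the hypothesis of Theorem~\ref{t:samples}(i). Every round is then feasible. This proves (b) as soon as $\eps^c\leq\gamma/3$.
\end{IEEEproof}

When $W$ is itself a response, case (b) cannot occur. For power networks we obtain our main result.

\begin{theorem}\label{t:main}
Consider an $RL$ network with $k\geq3$ terminals and terminal admittance $Y$ that satisfies Assumption~\ref{a:ratio}, and let $0<\eps\leq1/2$. There is an $RL$ network with the same terminals and at most $k^{\eps^{-c}\ln\ln k}$ nodes whose terminal admittance $Y'$ satisfies
\begin{equation}\label{e:main}
|u^*(Y'(s)-Y(s))u|\leq\eps\,|u^*Y(s)u|
\end{equation}
for all $u\in\C^k$ and all $s$ with $\re s\geq0$. All its resistances and inductances are positive, each of its lines has ratio $\tau_1$ or $\tau_2$, and at most two lines join any pair of nodes. The constant $c$ depends only on $\tau_2/\tau_1$.
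\end{theorem}
\begin{IEEEproof}
Split the lines as in Section~\ref{s:def}. Apply Theorem~\ref{t:synthesis} with the types $1/(1\pm w)$, with $\sigma$ from \eqref{e:w}, and with $W=(1+s\tau_0)Y$. The given network excludes case (b), and the factor $1+s\tau_0$ cancels in Definition~\ref{d:equiv}. Parallel lines with equal ratios can be merged.
\end{IEEEproof}

For $s=\jj\omega$, inequality \eqref{e:main} says that the complex power drawn by the network is reproduced up to a fraction $\eps$ of the apparent power. Weakly coupled voltage patterns are thus matched as accurately as strongly coupled ones.

\begin{remark}
Using $d_0\leq k$ in \eqref{e:count} shows that the number of nodes is also at most $\exp(c\,k\ln(1/\eps)\ln(k/\eps))$. For fixed $k$, this is quasi-polynomial in $1/\eps$. \ER
\end{remark}

\begin{remark}
The reduced network satisfies \eqref{e:sandwich}. By \eqref{e:dirichlet}, these inequalities persist when the same further network is attached to both sides and other terminals are chosen among the old terminals and the added nodes. Lemma~\ref{l:interp} then applies again. Hence the reduced network can replace the original one inside any larger grid satisfying Assumption~\ref{a:ratio}, with the same $\eps$. In particular, output impedances at the terminals can be retuned within that assumption without repeating the reduction. \ER
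\end{remark}

\subsubsection{Case Study}\textit{Homogeneous Lines with Impedance Loads}

Consider the homogeneous grid of \cite{Source} with nonuniform output impedances, and add constant impedance loads at any number of buses. Each output impedance ends at a source and each load ends at the ground. All heterogeneous edges therefore touch a terminal. In this case the factor $\ln\ln k$ disappears.

\begin{theorem}\label{t:loads}
In the setting of Theorem~\ref{t:main}, suppose that all lines joining two internal nodes have the same ratio. Then \eqref{e:main} is achieved by an $RL$ network that satisfies Assumption~\ref{a:ratio} and has at most $k^{\eps^{-c}}$ nodes, where $c$ depends only on $\tau_2/\tau_1$.
\end{theorem}
\begin{IEEEproof}
Take one type for each ratio that occurs, with type $0$ for the common ratio. Use the points of Lemma~\ref{l:interp}. We replace Step 3 by an explicit construction. Let $F$ be as in the proof of Theorem~\ref{t:samples}, so that \eqref{e:energy} holds.

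In the notation of Lemma~\ref{l:nodes}, let $b(p)$ be the barycenter of $\mu_p$. The map $b$ fixes $A$, and by \eqref{e:lip} it is $(1+\gamma)$-Lipschitz for each $\|\cdot\|_\nu$. By \eqref{e:round} and \eqref{e:local}, $|b(p)-\Phi(p)|\leq\gamma\Delta(p)$ for $p\notin A$. Define $X_0$ like $X$, with the same active scales, but with $\gamma$ in place of $h$ in \eqref{e:lattice}. Then
\[
|X_0|\leq k^3h^{-1}(15/\gamma)^d,\quad\dist(b(p),X_0)\leq2\gamma\Delta(p).
\]
For each internal node $v$, let $x(v)\in X_0$ be nearest to $b(F(v))$.

Add the points of $X_0$ to the network as nodes, identifying $a_i$ with terminal $i$. Consider an edge $e$ of type $\nu$ from an internal node $v$ to a terminal $i$. Replace it by an edge of type $0$ and coefficient $g_e/\gamma$ from $v$ to $x(v)$, followed by an edge of type $\nu$ and coefficient $g_e$ from $x(v)$ to $i$. Keep all other edges, and drop loops. At $w_\alpha$, the series pair has conductance at least $g_ey_\nu(w_\alpha)/(1+4\gamma)$. Identifying its middle node with other nodes can only increase the minimum in \eqref{e:dirichlet}. After multiplying all coefficients by $1+4\gamma$, we therefore have $Z\succeq0$.

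For the upper bound, use the trial voltages $b(F(v))$ at the old nodes and $x$ at each $x\in X_0$. The term of \eqref{e:energy} belonging to a kept edge grows by a factor $1+O(\gamma)$. For a replaced edge, let $\lambda=\|F(v)-a_i\|_\nu$. Then $\Delta(F(v))\leq\sqrt2\lambda$, so $x(v)-b(F(v))$ has norm at most $4\gamma\lambda$ for every type. The pair thus has energy at most
\[
(1+4\gamma)\big(16\gamma+(1+5\gamma)^2\big)g_e\lambda^2 .
\]
By \eqref{e:JL} and \eqref{e:energy}, inequality \eqref{e:oracle} holds with an absolute constant $C_1$ in place of $10$.

The old internal nodes now meet only edges of type $0$. Star--mesh elimination removes them one by one. It preserves the response and creates only edges of type $0$ with positive coefficients. Hence each round gives a network on $X_0$. With the update $S+Z/(C_1\gamma n)$, the proof of Theorem~\ref{t:samples}(ii) gives the factor $1+3C_1\gamma$. Take $\gamma=\eps^{c_1}/(3C_1)$, where we may assume $C_1\geq10$, and apply Lemma~\ref{l:interp}. The number of nodes is at most $Jk^3h^{-1}(15/\gamma)^d\leq k^{\eps^{-c}}$.
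\end{IEEEproof}

\subsubsection{Case Study}\textit{Ideal Inductors and Capacitors}

Assumption~\ref{a:ratio} excludes ideal output inductors and the shunt capacitors of the $\pi$ line model. Both can be included on a bounded band.

\begin{corollary}
Fix $0<\omega_1\leq\omega_2<\infty$ and $\tau>0$. Consider one of the following classes of networks, together with a set $\mathcal K$:
\begin{itemize}
\item[(i)] networks of resistors and inductors, with $\mathcal K=\jj[\omega_1,\omega_2]$;
\item[(ii)] networks of capacitors and of lines with $0\leq\ell_e/r_e\leq\tau$, with $\mathcal K=\jj[\omega_1,\omega_2]$;
\item[(iii)] all $RLC$ networks, with $\mathcal K$ a compact subset of $\re s>0$.
\end{itemize}
Let $k\geq3$ and $0<\eps\leq1/2$. For every $k$-terminal network of the class there is a network of the same class, with at most $k^{\eps^{-c}\ln\ln k}$ nodes, that satisfies \eqref{e:main} for all $s\in\mathcal K$. The constant $c$ depends only on $\mathcal K$ and $\tau$.
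\end{corollary}
\begin{IEEEproof}
In each case we choose a conformal map $\zeta$ from a domain containing $\mathcal K$ onto the right half-plane, and put $w=(1-\zeta)/(1+\zeta)$. Real $w$ will correspond to $s>0$.

In (i), take $\zeta=\sqrt s$ on $\C\setminus(-\infty,0]$. Multiplied by $\zeta$, the admittances $1$ and $1/s$ become $\zeta$ and $1/\zeta$.

In (ii), each line is a series connection of a resistor and a line of ratio $\tau$. Take $\zeta=\sqrt{s(1+s\tau)}$ on $\{\re s>-1/(2\tau)\}\setminus(-\infty,0]$. Multiplied by $\zeta/s$, the admittances $s$, $1/(1+s\tau)$, and $1$ become $\zeta$, $1/\zeta$, and $\zeta/s$. The last has positive real part, because its square $\tau+1/s$ avoids $(-\infty,0]$ on this domain.

In (iii), take $\zeta=s$. In all three cases the resulting functions are positive multiples of types, and $\mathcal K$ is mapped into a disc $|w|\leq\sigma<1$. Theorem~\ref{t:synthesis} applies.
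\end{IEEEproof}

\section{Relation to Phasor Reduction and Network Inductivity}\label{s:phasor}
Kron reduction in the phasor domain removes all internal nodes. The first example shows that this is impossible with positive elements, even at one frequency and with a small tolerance.

\begin{example}\textit{A three-terminal star.}
At $\omega=1$, let the arms to terminals $1$ and $2$ have impedance $z=1+2\jj$, and let the third arm have impedance $z'=0.2+0.1\jj$. The Kron-reduced line between terminals $1$ and $2$ has impedance
\[
-1/Y_{12}=2z+z^2/z'=-2+26\jj .
\]
Thus $\re Y_{12}>0$. Every $RL$ network without internal nodes has $\re Y'_{12}\leq0$. By polarization, \eqref{e:main} fails for all such networks once $\eps$ is small. \ER
\end{example}

\begin{example}\textit{The network inductivity ratio.}
For any $RL$ network, let $\theta(\omega)$ be the infimum of $-\arg u^*Y(\jj\omega)u$ over nonconstant $u$. This is the smallest power factor angle that the network presents at its terminals. Consider the model of \cite{Source}, with line constants $r,\ell$, Laplacian $\mathcal L$, and uniform output impedance $r_o+s\ell_o$. Here
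\[
Y(s)=\big((r+s\ell)I+(r_o+s\ell_o)\mathcal L\big)^{-1}\mathcal L .
\]
The values $u^*Y(\jj\omega)u$ are the nonnegative combinations of the numbers $1/(r+r_o\lambda_i+\jj\omega(\ell+\ell_o\lambda_i))$, where $\lambda_2\leq\lambda_3\leq\cdots$ are the nonzero eigenvalues of $\mathcal L$. If $r_o/\ell_o<r/\ell$ and $\omega>0$, then
\[
\theta(\omega)=\arctan(\omega\Psi_{\rm NIR}),\qquad
\Psi_{\rm NIR}=\frac{\ell+\ell_o\lambda_2}{r+r_o\lambda_2},
\]
which is the angle $\theta_{\rm NIR}$ of \cite{Source}. For any network satisfying Assumption~\ref{a:ratio}, inequality \eqref{e:main} shows that the reduction changes $\theta(\omega)$ by at most $\arcsin\eps$, at every frequency. \ER
\end{example}

\section{Conclusion}\label{s:concl}
We have shown that bounded line heterogeneity does not prevent approximate Kron reduction with positive elements. At fixed accuracy, the number of nodes is almost polynomial in the number of terminals, and it is polynomial when only the loads and output impedances are heterogeneous. The same construction reduces approximate transformerless synthesis to semidefinite programming. The exponents obtained are far too large for direct use, and we have counted semidefinite programs without analyzing their bit complexity. We have not proved a matching lower bound. It remains to decide whether the factor $\ln\ln k$ can be removed in general, and whether planar grids admit much smaller equivalents.

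\end{document}
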